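# The Sample Complexity of Robust Simulation-Free Inference for Multi-Modal Intractable Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised posteriors based on Stein discrepancies avoid an intractable normalising constant by evaluating the model only at the data. They are known to be blind to the weights of well-separated modes. We determine how much data *any* procedure of this kind needs to overcome that blindness. Consider two well-conditioned log-concave modes in dimension $d$, with a fraction $\epsilon$ of the data contaminated. Up to powers of $\log d$, the sample size $n$ needed to locate the log-weight to within $\ell\ge1$ satisfies
$$\log n\approx(d/\ell)^{1/3}+(\epsilon d/\ell)^{1/2}.$$
The lower bound allows derivatives of every order and holds for condition numbers arbitrarily close to one. The upper bound is attained by a generalised posterior that uses density values alone. Robustness therefore raises the exponent of the dimension from $1/3$ to $1/2$. The same law governs estimation of a marginal likelihood from independent posterior draws.

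## 1 Introduction

Many statistical models can be written down only up to a normalising constant. Standard Bayesian inference then requires simulation from the model, or some other exploration of the sample space. Matsubara et al. (2022) proposed an alternative, *KSD-Bayes*, in which the log-likelihood is replaced by a kernel Stein discrepancy (KSD). Their method evaluates the unnormalised model only at the observations, and it can be made robust to outliers. They also identified a limitation, which they left for future work: the posterior hardly responds to the relative weights of well-separated modes.

One may hope that a better loss would remove the limitation. A loss could use higher derivatives, or compare density values across modes, or be learned from the data. This paper determines what all such modifications can achieve. Call a procedure *local* if it sees the unnormalised model only through its values and derivatives at the data. For a mixture of two well-conditioned log-concave components, define
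$$\Xi:=(d/\ell)^{1/3}+(\epsilon d/\ell)^{1/2}, \tag{1}$$
where $\ell$ is the desired accuracy in the log-weight and $\epsilon$ is the contamination level. We show that:

1. no local procedure succeeds when $\log(nd)\le\Xi/\log d$;
2. a local generalised posterior succeeds when $\log n\ge C\,\Xi\log^4d$;
3. the same two bounds hold for estimating a single log normalising constant.

Thus no choice of local loss cures blindness at polynomial sample sizes, although far fewer than $e^{d}$ observations suffice. Formula (1) also gives the price of robustness. Up to logarithms, contamination has no effect on $\log n$ when $\epsilon\le(\ell/d)^{1/3}$, and it determines $\log n$ above that level.

Section 2 sets out the problem and reviews earlier work. Section 3 describes the procedure that attains the upper bound. The results are stated in Section 4 and discussed in Section 5, with all proofs in the Supplementary Material.

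## 2 Background

We begin by fixing the class of components.

**Standing Assumptions 1.** The constant $\kappa>1$ is fixed and $d$ is sufficiently large. The class $\mathcal V$ consists of all smooth $V:\mathbb R^d\to\mathbb R$ with $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ and $\|\nabla V(0)\|\le\sqrt d$.

### 2.1 Notation

For $V\in\mathcal V$, put $Z_V=\int e^{-V}$ and let $P_V$ have density $p_V=e^{-V}/Z_V$. The convolution of $P_V$ with $\mathcal N(0,rI)$ is $P_{V,r}$, with density $p_{V,r}$ and score $s_{V,r}=\nabla\log p_{V,r}$. The standard Gaussian measure on $\mathbb R^m$ is $\gamma_m$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Positive constants $c,C$ may change from line to line and never depend on $d,n,\ell$ or $\epsilon$.

### 2.2 Generalised Bayesian Inference and Local Procedures

Fix known centres $m_0,m_1$ with $\|m_1-m_0\|\ge10\kappa\sqrt d$. For $V_0,V_1\in\mathcal V$, consider the intractable likelihood
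$$p_\theta(x)\propto q(x,\theta)=e^{-V_0(x-m_0)}+e^{\theta}e^{-V_1(x-m_1)},\qquad\theta\in\mathbb R. \tag{2}$$
This is the two-component example of Matsubara et al. (2022, Section 3.5), with unnormalised components in place of Gaussians. The log-odds of the second mode are $\theta+\log Z_{V_1}-\log Z_{V_0}$.

An *instance* consists of $V_0,V_1$, a parameter $\theta_0$ at which both modes have weight at least $1/4$, and an arbitrary distribution $Q$. The data $x_1,\dots,x_n$ are independent draws from $(1-\epsilon)p_{\theta_0}+\epsilon Q$.

**Definition 1 (Local procedure).** A local procedure returns a probability distribution $\Pi_n$ on $\mathbb R$. It is a measurable, possibly randomised, function of the data and of the derivatives of all orders $0,1,2,\dots$ of $V_0(\cdot-m_0)$ and $V_1(\cdot-m_1)$ at the data. It may depend on $d,\kappa,\epsilon,\ell$ and the centres.

A generalised posterior has the form $\pi(\theta)\exp\{-\beta nL_n(\theta)\}$, up to normalisation (Bissiri et al., 2016). In KSD-Bayes the loss $L_n$ depends on the model through $\nabla_x\log q(x_i,\theta)$. It is therefore local, even if the kernel, the weighting function and $\beta$ are chosen adaptively from local information. Score matching (Hyvärinen, 2005), homogeneous local scoring rules (Parry et al., 2012) and the minimum Stein discrepancy estimators of Barp et al. (2019) are also local.

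The blindness of particular losses is documented by Wenliang and Kanagawa (2020), and Koehler et al. (2023) explain it through isoperimetry. Remedies such as noise-contrastive estimation (Gutmann and Hyvärinen, 2012) and perturbed Stein discrepancies (Liu et al., 2023) evaluate the model at new points, so they are not local.

### 2.3 Normalising Constants from Samples

The weights in (2) can be estimated by counting. The difficulty lies in $Z_{V_1}/Z_{V_0}$. If $V$ can be evaluated at freely chosen points, then $\tilde O(d^{4/3})$ queries determine $Z_V$ to fixed relative accuracy (Ge et al., 2020). Estimation from a given sample is the setting of the harmonic mean estimator and its descendants (Newton and Raftery, 1994; Gelfand and Dey, 1994). The cost of importance sampling for a given pair of distributions is analysed by Chatterjee and Diaconis (2018) and Block and Shetty (2026).

The closest earlier lower bound known to us is due to Eldan (2011). He showed that $\exp(d^{c})$ uniform points, for an unspecified $c>0$, do not determine the volume of a convex body. We follow his plan of constructing random models whose samples look nearly independent. For a convex body, however, values and derivatives at the data carry no information. In $\mathcal V$ they do, and their whole joint law has to be matched.

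For learning a distribution from samples alone, a recent preprint (arXiv:2612.27425) obtains log-sample complexities of order $d^{1/2}\log d$ in total variation and $d^{1/3}\log d$ in Wasserstein distance, for a related class of mixtures. Lemma 1 below is a result of that type, and we do not claim subexponential learnability as new.

## 3 Methodology

The procedure first learns a blurred version of each mode. It then uses the observed density values to correct for the fine structure that was missed.

### 3.1 Estimating a Log Normalising Constant

Fix $t\in[d^{-1},1]$ and put
$$D=dt^2+t\sqrt d,\qquad H=C_1\big(1+\sqrt{D\log d}\big),$$
where $C_1$ is the constant in Lemma 2. Let $\mathcal V_t\subset\mathcal V$ be the finite library in Lemma 1. The library and its normalising constants do not depend on the model being fitted. Given a sample that is approximately from $P_V$, split it into three equal parts and proceed as follows.

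1. Add $\mathcal N(0,tI)$ noise to the first part. Select $\hat V\in\mathcal V_t$ by applying the minimum distance rule (A4) of Appendix A to $\{P_{U,t}:U\in\mathcal V_t\}$.
2. Define the residual $y(x)=-V(x)-\log p_{\hat V}(x)$. Compute its median on the second part.
3. On the third part, clip the residuals to lie within $H$ of this median, and return
$$\hat\zeta=\text{sample mean}-\tfrac12\,\text{sample variance}. \tag{3}$$

The population version of (3) would equal $\log Z_V$ if the residuals were Gaussian. This is the fluctuation–dissipation approximation of statistical physics (see Jarzynski, 1997). Our analysis bounds its error uniformly over $\mathcal V$.

### 3.2 The Generalised Posterior

Set $t=c_1/(\Xi\log d)$ for a small constant $c_1$. Assign each observation to its nearer centre and subtract that centre. Let $n_0,n_1$ be the two group sizes and $\hat\zeta_0,\hat\zeta_1$ the corresponding estimates (3). Define
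$$\hat\theta=\log(n_1/n_0)+\hat\zeta_0-\hat\zeta_1 .$$
The loss $L_n(\theta)=(\theta-\hat\theta)^2$, a flat prior and $\beta=d/(n\ell^2)$ give
$$\Pi_n=\mathcal N\big(\hat\theta,\ \ell^2/(2d)\big). \tag{4}$$
This procedure is local and uses no derivatives.

### 3.3 Limitations

Our results concern information rather than computation. The library is very large, and (4) is not proposed as a practical algorithm. Conversely, the lower bound does not restrict a statistician who exploits a known algebraic form of the model or evaluates it away from the data.

## 4 Theoretical Assessment

The main results are Theorem 1 in Section 4.2 and Theorem 2 in Section 4.3. Section 4.1 first analyses the estimator (3).

**Standing Assumptions 2.** We have $1\le\ell\le d$ and $0\le\epsilon\le1/2$.

### 4.1 Accuracy of the Mean–Variance Estimator

The first lemma supplies the library.

**Lemma 1 (Covering of blurred models).** For $t\in[d^{-1},1]$ there is a finite $\mathcal V_t\subset\mathcal V$ with $\log|\mathcal V_t|\le\exp(Ct^{-1}\log^3d)$ such that every $V\in\mathcal V$ satisfies $\mathrm{TV}(P_{V,t},P_{U,t})\le d^{-2}$ for some $U\in\mathcal V_t$.

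See Appendix B.1 for the proof. Two models that agree after blurring can still be almost mutually singular, with a log-likelihood ratio of size $D$. The next lemma shows that the mean of this ratio equals half its variance, up to the much smaller error $tD$.

**Lemma 2 (Mean–variance relation).** Let $U,V\in\mathcal V$ satisfy $\mathrm{TV}(P_{V,t},P_{U,t})\le\eta$, where $d^{-2}\le\eta\le1/12$. If $C_1$ is large enough, then $X\sim P_V$ can be coupled with a variable $R$, taking values in an interval of length $H$, such that
$$\mathbb P\Big(R\ne\log\frac{p_V(X)}{p_U(X)}\Big)\le4\eta,\qquad\big|\mathbb ER-\tfrac12\operatorname{Var}R\big|\le C(tD+\eta).$$

This is proved in Appendix B.2. Combining the two lemmas gives the following bound.

**Proposition 1.** Suppose (3) is computed from $m$ independent draws from a law within total variation $\epsilon'\le1/100$ of $P_V$, where $\log m\ge Ct^{-1}\log^3d$. With probability at least $1-d^{-2}$,
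$$|\hat\zeta-\log Z_V|\le C\big\{tD+(\epsilon'+d^{-2})(1+D\log d)\big\}.$$

### 4.2 Posterior Concentration

**Theorem 1 (Upper bound).** There are constants $\epsilon_0,c_1,C>0$, depending only on $\kappa$, with the following property. If $\epsilon\le\epsilon_0$ and $\log n\ge C\,\Xi\log^4d$, then on every instance the posterior (4) satisfies
$$\mathbb E\,\Pi_n(|\theta-\theta_0|\le\ell)\ge1-2/d .$$

Proposition 1 and Theorem 1 are proved in Appendix B.3.

### 4.3 Blindness of All Local Procedures

The hard instances have the form $V(x)\approx\|x\|^2/2-\Phi(G(x))$, where $G$ consists of six Gaussian random fields. Let $A=\operatorname{diag}(a_1,\dots,a_6)=\operatorname{diag}(1,2,3,1,2,3)$. Let $\xi_1,\dots,\xi_6\sim\gamma_d$, and let $\Gamma_1,\dots,\Gamma_6$ be GOE matrices with off-diagonal variance one, all independent. At a point where $G=g$, the rescaled value, gradient and Hessian of $\Phi(G)$ will be
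$$J_\Phi(g)=\Big(\Phi(g),\ \sum_i\sqrt{a_i}\,\partial_i\Phi(g)\,\xi_i,\ \sum_{i,k}\sqrt{a_ia_k}\,\partial_{ik}\Phi(g)\,\xi_i\xi_k^\top+\sum_ia_i\partial_i\Phi(g)(\Gamma_i-g_iI)\Big). \tag{5}$$
The central step is to change the normalising constant while leaving the law of (5) essentially unchanged.

**Lemma 3 (Indistinguishable families).** Fix $M\ge2$. There are constants $c,C$, depending only on $M$, for which the following holds. Suppose either (a) $\sigma^2\ge C\ell$, or (b) $\epsilon>0$ and $\sigma^2\ge C\ell/\epsilon$. Then there are smooth $\Phi_1,\dots,\Phi_M:\mathbb R^6\to\mathbb R$ and positive probability densities $w_1,\dots,w_M$ with respect to $\gamma_6$ such that, writing $z_j=\int e^{\Phi_j}\mathrm d\gamma_6$:

1. $|\Phi_j(0)|\le C\sigma^2$ and $\|\nabla\Phi_j\|\le C\sigma$. In case (a), $\|\nabla^2\Phi_j\|\le C\ell/\sigma^2$. In case (b), $\nabla^2\Phi_j=0$.
2. $|\log z_j-\log z_k|\ge3\ell$ for $j\ne k$.
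3. In case (a), $w_j=e^{\Phi_j}/z_j$. In case (b), $w_j\ge(1-\epsilon)e^{\Phi_j}/z_j$. In both cases $\int w_j^2\,\mathrm d\gamma_6\le e^{C\sigma^2}$.
4. The $M$ laws of $J_{\Phi_j}(g)$, for $g\sim w_j\gamma_6$ independent of $(\xi,\Gamma)$, are within total variation $Ce^{-c\sigma^2}$ of one another.

Appendix B.4 gives the construction.

**Theorem 2 (Lower bound).** Fix $\delta\in(0,1)$ and let $d\ge d_0(\kappa,\delta)$. If $\log(nd)\le\Xi/\log d$, then for every local procedure there is an instance, with two modes of equal weight, on which
$$\mathbb E\,\Pi_n(|\theta-\theta_0|\le\ell)\le\delta .$$

The proof is in Appendix B.5. For polynomial $n$ one may take $\ell=d/\log^7d$, even with clean data. The posterior then favours models that give weight below $\exp(-d/\log^7d)$ to a mode containing half of the observations.

The proofs of both theorems work one mode at a time, so they also cover a single normalising constant.

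**Corollary 1 (Sample complexity).** Suppose $\epsilon\le\epsilon_0$ and $\Xi\ge2\log^2d$. Let $n_*$ be the least $n$ for which some local procedure achieves $\mathbb E\,\Pi_n(|\theta-\theta_0|\le\ell)\ge1/2$ on every instance. Then
$$\frac{\Xi}{2\log d}\le\log n_*\le C\,\Xi\log^4d .$$
The same bounds hold for estimating $\log Z_V$ to within $\ell$, with probability $1/2$ uniformly over $\mathcal V$, from $\epsilon$-contaminated draws from $P_V$ and the values and derivatives of $V$ at those draws.

When $e^{-V}$ is a prior multiplied by a likelihood, $Z_V$ is the marginal likelihood. Over this class, the best estimator based on independent posterior draws needs $\exp(d^{1/3+o(1)})$ of them to be accurate to a constant factor.

## 5 Conclusion

For the model (2), with fixed accuracy, there are three distinct costs. Evaluating the model at chosen points requires polynomially many evaluations. Evaluating it only at clean data requires $\exp(d^{1/3+o(1)})$ observations. Doing so under a small fixed level of contamination requires $\exp(d^{1/2+o(1)})$ observations. The insensitivity observed for KSD-Bayes is therefore shared, in high dimension, by every local method.

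A factor of order $\log^5d$ remains between our bounds on $\log n_*$. We have also not determined the dependence on a growing $\kappa$, or whether the upper bound can be attained in time polynomial in $n$.

# Supplementary Material

Appendix A collects standard facts, Appendix B proves the results of Section 4, and Appendix C proves two auxiliary lemmas. Symbols introduced within a proof are local to it.

## A Background on Log-Concave Measures and Density Selection

**(A1)** Let $P\propto e^{-U}$ on $\mathbb R^m$, with $\nabla^2U\succeq I/a$. Then (Bakry et al., 2014, Chapters 4 and 5)
$$\operatorname{Var}_Pf\le a\,\mathbb E_P\|\nabla f\|^2,\qquad \mathrm{KL}(Q\|P)\le\tfrac a2\,\mathbb E_Q\|\nabla\log(\mathrm dQ/\mathrm dP)\|^2,$$
and $P(|f-\mathbb Ef|>u)\le2e^{-u^2/(2a)}$ for $1$-Lipschitz $f$. Integration by parts gives $\mathbb E\|X-\arg\min U\|^2\le am$. The variance and tail bounds also hold for Wiener measure with the Cameron–Martin norm and $a=1$, and for its product with $P$ with constant $\max(a,1)$.

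In particular, $\mathbb E_{P_V}\|X\|^2\le Cd$ and $P_V(\|X\|\ge4\kappa\sqrt d)\le e^{-d}$ for $V\in\mathcal V$.

**(A2)** Let $\nu_y(\mathrm dx)\propto\exp\{-V(x)-\|x-y\|^2/(2r)\}\,\mathrm dx$. Then
$$s_{V,r}(y)=(\mathbb E_{\nu_y}x-y)/r=-\mathbb E_{\nu_y}\nabla V .$$
The Cramér–Rao and Poincaré bounds on $\operatorname{Cov}(\nu_y)$ give
$$-\kappa I\preceq\nabla s_{V,r}\preceq-(\kappa+r)^{-1}I .$$
Since the score has mean zero under $P_{V,r}$, it follows that $\|s_{V,r}(y)\|\le C(\|y\|+\sqrt{d(1+r)})$. Also $\mathbb E_{\nu_y}\|x-y\|^2\le r^2\|s_{V,r}(y)\|^2+rd$. Hence, for $r\le1$,
$$\|s_{V,r}(y)+\nabla V(y)\|\le C\sqrt r\,(\sqrt d+\|y\|). \tag{6}$$

**(A3)** Let $\mathsf H_b$ be the orthogonal projection in $L^2(\gamma_m)$ onto polynomials of degree below $b$. The Hermite expansion gives $\mathbb Ef^2\le\mathbb E(\mathsf H_bf)^2+b^{-1}\mathbb E\|\nabla f\|^2$.

**(A4)** Given finitely many densities $p_k$ and a sample from $Q$, the minimum distance rule selects the density whose probabilities best match the empirical ones, uniformly over the sets $\{p_k>p_l\}$. Its total variation error is at most $3\min_k\mathrm{TV}(p_k,Q)+2\Delta$, where $\Delta$ is the largest empirical deviation from $Q$ over those sets (Devroye and Lugosi, 2001, Theorem 6.3).

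## B Proofs of Theoretical Results

### B.1 Proof of Lemma 1

We encode each model by a discretised reverse diffusion, as in Chen et al. (2023). Low-degree approximation is used as in Klivans et al. (2008) and Gatmiry et al. (2024). It is transferred through a Lipschitz map, following the idea of Milman (2018).

Put $h=d^{-22}$, $N=d^{29}$ and $r_j=t+(N-j)h$, so that $r_0=t+d^7$. For a sequence $U_1,\dots,U_N\in\mathcal V$ and independent $\xi_j\sim\gamma_d$, define
$$X_0=\sqrt{r_0}\,\xi_0,\qquad X_j=X_{j-1}+h\,s_{U_j,r_j}(X_{j-1})+\sqrt h\,\xi_j .$$

**Step 1: Regularity of the chain.** Write $a=\kappa+r_j$. By (A2), the map $x\mapsto x+hs_{U_j,r_j}(x)$ is $(1-h/a)$-Lipschitz. Since $(1-h/a)^2(a+h)+h\le a$, induction shows that $X_j$ is a $\sqrt{\kappa+r_j}$-Lipschitz function of $(\xi_0,\dots,\xi_j)$.

Therefore $\mathbb E\|X_j-\mathbb EX_j\|^2\le Cd^8$. Together with $\|s_{U_j,r_j}(0)\|\le Cd^4$, this gives $\|\mathbb EX_j\|\le\|\mathbb EX_{j-1}\|+Chd^4$. Consequently, for every $V\in\mathcal V$,
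$$\mathbb E\|s_{V,r_j}(X_{j-1})\|^2\le Cd^{22},\qquad\mathbb E\|X_j-X_{j-1}\|^2\le Chd. \tag{7}$$

**Step 2: Few choices suffice at each step.** Fix $U_1,\dots,U_{j-1}$. Write $X=X_{j-1}$ and $r=r_j$, and put
$$k=\lceil20\log d\rceil,\qquad b=\lceil8\kappa k^2/t\rceil,\qquad\lambda=2(\kappa+r)/b .$$
Apply (A3) in the variables $\xi$, together with the chain rule, $k$ times. For $f=s_{U,r}-s_{V,r}$ this yields
$$\mathbb E\|f(X)\|^2\le\sum_{i<k}\lambda^i\,\mathbb E\|\mathsf H_b[\nabla^if(X)]\|_F^2+\lambda^k\,\mathbb E\|\nabla^kf(X)\|_F^2 .$$
By Lemma 4, for $2\le i\le k$,
$$\lambda^i\|\nabla^is_{V,r}\|_F^2\le d^2\{2\kappa k^2/(bt)\}^i\le d^24^{-i}.$$
The last term in the previous display is thus at most $d^{-20}$.

Consider the vectors $(\lambda^{i/2}\mathsf H_b[\nabla^is_{V,r}(X)])_{i<k}$, for $V\in\mathcal V$. They lie in a Euclidean space of dimension at most
$$kd^k\{d(N+1)+1\}^b\le\exp(Ct^{-1}\log^3d).$$
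By (7), (A2) and the bound above, their norms are at most $d^C$. Choose a maximal $d^{-7}$-separated subset of them. This gives a list of at most $\exp\exp(Ct^{-1}\log^3d)$ candidates for $U_j$. For every $V$, one candidate satisfies
$$\mathbb E\|(s_{U_j,r_j}-s_{V,r_j})(X_{j-1})\|^2\le d^{-13}. \tag{8}$$

**Step 3: Accumulated error.** Given $V$, choose $U_1,U_2,\dots$ successively to satisfy (8). The exact reverse kernel, which takes $P_{V,r_{j-1}}$ to $P_{V,r_j}$, has density proportional to $p_{V,r_j}(x)e^{-\|x-y\|^2/(2h)}$. By (A1) with $a=h$, the expected KL divergence of our $j$th transition from this kernel is at most
$$\tfrac h2\,\mathbb E\|s_{U_j,r_j}(X_{j-1})-s_{V,r_j}(X_j)\|^2\le h(d^{-13}+Chd).$$
By convexity, the divergence of the law of $X_0$ from $P_{V,r_0}$ is at most $Cd/r_0$. The chain rule gives $\mathrm{KL}(\operatorname{Law}X_N\|P_{V,t})\le Cd^{-6}$. By Pinsker's inequality, the total variation distance is at most $d^{-2}/2$.

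The number of possible sequences is still at most $\exp\exp(Ct^{-1}\log^3d)$. For each sequence whose final law is within $d^{-2}/2$ of some $P_{V,t}$, retain one such $V$. The retained potentials form $\mathcal V_t$. ∎

### B.2 Proof of Lemma 2

Let $f_r=\log(p_{V,r}/p_{U,r})$, so that $\|\nabla^2f_r\|\le\kappa$. Let $\psi$ denote clipping to $[-1,1]$. Comparing the densities on $\{f_t\ge1\}$ and $\{f_t\le-1\}$, and using $|\psi(u)|\le2|1-e^{-u}|$, gives
$$P_{V,t}(|f_t|\ge1)\le3\eta,\qquad\mathbb E_{P_{V,t}}|\psi(f_t)|\le4\eta. \tag{9}$$

**Step 1: The blurred scores are close.** In this step expectations are under $P_{V,t}$. Put $\mathcal I=\mathbb E\|\nabla f_t\|^2$ and $\mathcal L=\Delta+s_{V,t}\cdot\nabla$. Bochner's identity gives $\mathbb E(\mathcal Lf_t)^2\le\kappa^2d+\kappa\mathcal I$. Integration by parts then gives
$$\mathbb E\big[1\{|f_t|<1\}\|\nabla f_t\|^2\big]=-\mathbb E[\psi(f_t)\mathcal Lf_t]\le\sqrt{\kappa^2d+\kappa\mathcal I}.$$
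The function $\|\nabla f_t\|$ is $\kappa$-Lipschitz, so it exceeds $\sqrt{\mathcal I}-C$ with probability at least $3/4$. By (9), the left side is at least $\frac12(\sqrt{\mathcal I}-C)_+^2$. Hence $\mathcal I\le C\sqrt d$.

**Step 2: A martingale representation.** Let $X_0\sim P_{V,t}$, let $B$ be an independent Brownian motion, and solve
$$\mathrm dX_u=s_{V,t-u}(X_u)\,\mathrm du+\mathrm dB_u .$$
By the Fokker–Planck equation, $X_u\sim P_{V,t-u}$. Put $v_u=\nabla f_{t-u}(X_u)$. Both blurred densities satisfy $2\partial_r\log p_r=\Delta\log p_r+\|\nabla\log p_r\|^2$, so Itô's formula gives
$$f_0(X_t)=f_t(X_0)+\mathcal M+\tfrac12\mathcal Q,\qquad\mathcal M=\int_0^tv_u\cdot\mathrm dB_u,\qquad\mathcal Q=\int_0^t\|v_u\|^2\mathrm du .$$
We have $\mathbb E\|X_u-X_0\|^2\le Ctd$. With (6), this implies $\mathbb E\|v_u-v_0\|^2\le Ctd$. Step 1 now gives $\mathbb E\mathcal Q\le CD$.

**Step 3: Fluctuations of $\mathcal Q$.** The drift is the gradient of a concave function. Changing $X_0$ by $x$, and $B$ by a Cameron–Martin path $g$, therefore changes each $X_u$ by at most $\|x\|+\sqrt t\,\|g\|_{\rm CM}$. Thus $\sqrt{\mathcal Q}$ is $\kappa\sqrt t$-Lipschitz in $X_0$ and $\kappa t$-Lipschitz in $B$. By (A1),
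$$\operatorname{Var}\mathcal Q\le CtD,\qquad\mathbb E\operatorname{Var}(\mathcal Q\mid X_0)\le Ct^2D .$$
Since $\mathbb E[\mathcal M\mid X_0]=0$ and $\mathbb E\mathcal M^2=\mathbb E\mathcal Q$,
$$|\operatorname{Cov}(\mathcal M,\mathcal Q)|\le\{\mathbb E\mathcal Q\cdot\mathbb E\operatorname{Var}(\mathcal Q\mid X_0)\}^{1/2}\le CtD .$$

Define $R_0=\psi(f_t(X_0))+\mathcal M+\mathcal Q/2$. It equals $f_0(X_t)$ except with probability $3\eta$. Its first term is uncorrelated with $\mathcal M$. Using (9), we obtain
$$\mathbb ER_0=\tfrac12\mathbb E\mathcal Q+O(\eta),\qquad\operatorname{Var}R_0=\mathbb E\mathcal Q+O(tD+\eta).$$

**Step 4: Truncation.** By (A1), $\sqrt{\mathcal Q}$ is within $C\sqrt{t\log d}$ of its mean except with probability $d^{-21}$. Since $t\log d\le D$, on this event we have $\mathcal Q\le CD$ and $|\mathcal Q-\mathbb E\mathcal Q|\le C\sqrt{D\log d}$. The exponential martingale bound gives
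$$\mathbb P(|\mathcal M|>u,\ \mathcal Q\le CD)\le2e^{-u^2/(2CD)}.$$
Hence $\mathbb P(|R_0-\mathbb ER_0|>H/2)\le d^{-20}$ when $C_1$ is large.

Concentration of $\sqrt{\mathcal Q}$ and the Burkholder–Davis–Gundy inequality give $\mathbb ER_0^4\le Cd^4$. Let $R$ be $R_0$ clipped to $\mathbb ER_0\pm H/2$. By Cauchy–Schwarz, clipping changes the mean and variance by $O(d^{-8})$. Taking $X=X_t$ completes the proof. ∎

### B.3 Proofs of Proposition 1 and Theorem 1

**Proposition 1.** By Lemma 1 and Hoeffding's inequality, $\Delta\le d^{-2}$ in (A4), except with probability $d^{-3}$. Then
$$\mathrm{TV}(P_{\hat V,t},P_{V,t})\le\eta:=4\epsilon'+5d^{-2}.$$
Condition on $\hat V$ and apply Lemma 2. A fresh residual can be coupled to equal $\log Z_V+R$, except with probability $\epsilon'+4\eta<1/4$.

Except with probability $d^{-3}$, the median therefore lies in the interval containing $\log Z_V+R$. In that case the clipping window, of length $2H$, contains the whole interval. The mean and variance of a clipped residual then differ from those of $\log Z_V+R$ by $O(\eta H)$ and $O(\eta H^2)$ respectively. By Hoeffding's inequality, the sample versions obey the same bounds except with probability $d^{-3}$. The total error is $O(tD+\eta H^2)$. ∎

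**Theorem 1.** By (A1), a clean observation is assigned to the wrong centre with probability at most $e^{-d}$. Conditional on the assignments, group $k$ is an independent sample from a law within $\epsilon'=5\epsilon+d^{-2}$ of $P_{V_k}$.

Except with probability $d^{-2}$, both groups have size at least $n/6$, and
$$|\log(n_1/n_0)-\theta_0-\log Z_{V_1}+\log Z_{V_0}|\le C(\epsilon+d^{-1}).$$
Since $1\le\Xi\le2\sqrt d$, the choice $t=c_1/(\Xi\log d)$ is admissible. It satisfies
$$dt^3\le c_1\ell,\qquad t^2\sqrt d\le dt^3+t\le2c_1\ell,\qquad\epsilon dt^2\log d\le c_1\ell,\qquad\epsilon t\sqrt d\log d\le c_1\ell .$$
Proposition 1 bounds each error $|\hat\zeta_k-\log Z_{V_k}|$ by $C(c_1\ell+\epsilon)+o(1)$. For small $c_1$ and $\epsilon_0$, it follows that $|\hat\theta-\theta_0|\le\ell/2$ with probability at least $1-1/d$. Finally, (4) puts mass at most $2e^{-d/4}$ outside $\hat\theta\pm\ell/2$. ∎

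### B.4 Proof of Lemma 3

We begin with the simpler case.

#### Case (b)

Let $v_j\in\mathbb R^3\times\{0\}^3$ have first three squared coordinates $5\sigma^2(9,9,1)+6\ell j(3,-3,1)$. Then
$$\|v_j\|^2=95\sigma^2+6\ell j,\qquad v_j\cdot Av_j=150\sigma^2,\qquad\|Av_j\|^2=270\sigma^2 .$$
Set $\Phi_j(g)=v_j\cdot g-\|v_j\|^2$ and $T_j=Av_j\cdot g$. Since $\log z_j=-\|v_j\|^2/2$, properties 1 and 2 hold.

Under $e^{\Phi_j}\gamma_6/z_j=\mathcal N(v_j,I)$, the pair $(\Phi_j,T_j)$ has a Gaussian density $k_j$. The law of $T_j$ and the conditional mean of $\Phi_j$ given $T_j$ do not depend on $j$. The conditional variance is $s_j^2=35\sigma^2/3+6\ell j$. Hence $k_M/k_j\ge s_j/s_M\ge1-\epsilon$. Define
$$w_j=\frac{e^{\Phi_j}}{z_j}\cdot\frac{k_M}{k_j}(\Phi_j,T_j).$$
Since $s_M^2\le1.1s_j^2$, the ratio $k_M/k_j$ has a bounded fourth moment under $k_j$. Cauchy–Schwarz then gives property 3.

Under $w_j\gamma_6$, the pair $(\Phi_j,T_j)$ has density $k_M$ for every $j$. Given $g$, the triple (5) has the law of
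$$\big(\Phi_j,\ \sigma\sqrt{150}\,\xi_1,\ \sigma\sqrt{270}\,\Gamma_1-T_jI\big).$$
So property 4 holds with distance zero.

#### Case (a)

We use a nonlinear map that multiplies a Gaussian tail by a constant. Applied along a fixed direction, this map would be revealed by the derivatives. We therefore let the direction turn, in such a way that every inner product affecting (5) stays constant. The underlying principle, that the law depends only on inner products, is familiar from Gaussian tube formulae (Adler and Taylor, 2007).

Let $c_0>0$ be small, and put
$$L=4M\ell/c_0,\qquad L_j=L+4\ell j,\qquad\alpha=L/\sigma^2 .$$
In this proof $o(1)$ tends to zero with $c_0+\alpha+\sigma^{-1}$. It is made as small as needed by first fixing $c_0$ and then enlarging the constant in (a). Fix $j$.

**Step 1: A scalar map.** Let $\phi$ and $\Psi$ be the standard normal density and upper tail. Define $y(u)$ by $\Psi(y(u))=e^{-L_j}\Psi(u)$, so that
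$$\phi(u)\,\mathrm du=e^{L_j}\phi(y)\,\mathrm dy. \tag{10}$$
The rescaled map $Y(\tau)=y(\sigma\tau)/\sigma$ is the flow, for time $L_j/\sigma^2$, of the vector field
$$\sigma\frac{\Psi}{\phi}(\sigma\tau)=\int_0^\infty e^{-\tau s-s^2/(2\sigma^2)}\,\mathrm ds .$$
This field converges to $1/\tau$, with all derivatives, on $[1/4,4]$. Therefore $Y(\tau)=\tau+\alpha\{1/\tau+o(1)\}$ in $C^4[1/2,2]$. Put $\lambda=18\alpha/5$, which does not depend on $j$. Then
$$k:=\lambda/Y''=\tfrac95\tau^3+o(1)\quad\text{in }C^2[1/2,2].$$

**Step 2: A moving direction.** We construct curves $v(\tau),e(\tau)\in\mathbb R^6$ such that $v'=Y''e$, the speed $\|e'\|$ equals an absolute constant $\mu$, and
$$\begin{gathered}\|v\|^2=94+Y'^2,\qquad v\cdot Av=150,\qquad v\cdot A^2v=270,\\ \|e\|^2=1,\quad e\cdot v=Y',\quad e\cdot Av=0,\quad e\cdot A^2v=0,\quad e\cdot Ae=k.\end{gathered} \tag{11}$$
When $(Y',k)=(1,9/5)$, these equations are solved by
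$$v_*=\sqrt5\,(3,3,1,0,0,0),\qquad e_*=(1,-1,1,1,1,0)/\sqrt5 .$$
At this point the five vectors $v,Av,A^2v,e,Ae$ are linearly independent. Indeed, the first three span the first three coordinates, and the last two are independent in coordinates four and five. The Jacobian of (11) is block triangular and thus has full rank. So (11) has a solution at $\tau=1$ within $o(1)$ of $(v_*,e_*)$.

From that initial value, solve $v'=Y''e$ together with
$$e\cdot e'=v\cdot e'=0,\qquad Av\cdot e'=-Y''\,e\cdot Ae,\qquad A^2v\cdot e'=-Y''\,e\cdot A^2e,\qquad Ae\cdot e'=k'/2 .$$
In a fixed neighbourhood of $(v_*,e_*)$, these five linear conditions restrict $e'$ to a line. For a large absolute constant $\mu$, the line passes within $\mu/2$ of the origin. Select smoothly one of its two points of norm $\mu$.

This defines a smooth differential equation with bounded speed. It has a solution on $|\tau-1|\le\tau_0$, for an absolute $\tau_0\in(0,1/2)$. Differentiating each equation in (11) shows that all eight are preserved. Also $v(\tau)=v_*+o(1)$.

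**Step 3: The function $\Phi_j$.** Let $r_0=\min\{\tau_0/4,1/(4\mu)\}$ and suppose $\|z-v_*\|\le r_0$. The function $\tau\mapsto e(\tau)\cdot z-\tau$ is within $r_0+o(1)$ of $1-\tau$. Its derivative is $-S$, where
$$S=1-e'\cdot z=1-e'\cdot(z-v)\in[1/2,3/2].$$
It therefore has a unique zero $\tau(z)$, and $\nabla\tau=e/S$. Define $F(z)=(v-Y'e)\cdot z+Y$, with all functions of $\tau$ evaluated at $\tau(z)$. Direct differentiation gives
$$\nabla F=v,\qquad\nabla^2F=Y''ee^\top/S. \tag{12}$$

Keep $F$ unchanged on $\|z-v_*\|\le r_0/2$, and use a fixed smooth cutoff to join it to its first-order Taylor polynomial at $v_*$. The extension satisfies $\|\nabla^2F\|=O(\alpha)$ and $\nabla F=v_*+o(1)$ on $\mathbb R^6$. Set $\Phi_j(g)=\sigma^2F(g/\sigma)$ and $w_j=e^{\Phi_j}/z_j$. Property 1 follows. Since $\Phi_j$ is $C\sigma$-Lipschitz, Gaussian concentration gives property 3.

**Step 4: The observed law.** Let $\Omega=\{g:\|g/\sigma-v_*\|<r_0/2\}$. The measure $w_j\gamma_6$ satisfies (A1) with $a=2$, and its mode is $\sigma(v_*+o(1))$. Hence it gives $\Omega^c$ mass $O(e^{-c\sigma^2})$. Constants in this step are absolute.

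For $g\in\Omega$, let $\tau=\tau(g/\sigma)$ and $u=\sigma\tau$. Write $g=ue+g_\perp$ with $g_\perp\perp e$. Put $y=y(u)$ and
$$T=\big((v-Y'e)\cdot g,\ Av\cdot g,\ e'\cdot g\big).$$
Then $\Phi_j=\sigma(y+T_1)$ and $S=1-T_3/\sigma$. By (11) and (12), given $g$, the triple (5) has the law of
$$\big(\sigma(y+T_1),\ \ \sigma\sqrt{150}\,\xi_1,\ \ \lambda S^{-1}\xi_2\xi_2^\top+\sigma\sqrt{270}\,\Gamma_1-\sigma T_2I\big). \tag{13}$$
The two Gaussian vectors in (13) are independent because $e\cdot Av=0$. It remains to find the law of $(y,T)$.

The three vectors defining $T$ are orthogonal to $e$. Their Gram matrix is
$$\Sigma=\begin{pmatrix}94&150&0\\150&270&-\lambda\\0&-\lambda&\mu^2\end{pmatrix},$$
which depends on neither $\tau$ nor $j$. Since $\|\nabla u\|=1/S$, the co-area formula gives $\gamma_6(\mathrm dg)=S\,\phi(u)\,\mathrm du\,\gamma_5(\mathrm dg_\perp)$ on $\Omega$. Using (10) and completing the square,
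$$e^{\Phi_j}\gamma_6(\mathrm dg)=e^{L_j+95\sigma^2/2}\;S\;\mathcal N(\sigma,1)(\mathrm dy)\;\mathcal N\big(\sigma(v-Y'e),I_{e^\perp}\big)(\mathrm dg_\perp). \tag{14}$$
Under the Gaussian factors in (14), the conditional law of $T$ given $y$ is $\mathcal N(\sigma(94,150,0),\Sigma)$. In particular, $S\sim\mathcal N(1,\mu^2/\sigma^2)$.

Suppose $y$ and $g_\perp$ are within $r\sigma$ of their means, for a small absolute $r$. Then $\tau=1+O(r)+o(1)$ and $g/\sigma=v+(\tau-Y')e+O(r)$, so the corresponding point lies in $\Omega$. The restriction of (14) to $\Omega$ therefore loses relative mass $O(e^{-c\sigma^2})$. We conclude that
$$\log z_j=L_j+95\sigma^2/2+O(e^{-c\sigma^2}),$$
which gives property 2. Moreover, the law of $(y,T)$ is within $O(e^{-c\sigma^2})$ of the probability measure proportional to
$$(1-T_3/\sigma)_+\ \mathcal N(\sigma,1)\otimes\mathcal N(\sigma(94,150,0),\Sigma).$$
This measure does not depend on $j$. Property 4 now follows from (13). ∎

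### B.5 Proofs of Theorem 2 and Corollary 1

Take $M=\lceil2/\delta\rceil$ and $\rho=100\log(nd)$. By hypothesis $\rho\le100\,\Xi/\log d\le\sqrt d$. Let $C_2$ be a large constant, depending on $\kappa$ and $M$.

- If the first term in (1) is the larger, use case (a) of Lemma 3 with $\sigma^2=C_2\ell\rho\log d$.
- Otherwise use case (b) with $\sigma^2=C_2\ell/\epsilon$.

In both cases
$$\sigma^2\rho^2\log d=O(d/\log d)=o(d). \tag{15}$$
The distance in property 4 is $o(1/n)$ in case (a), and it is zero in case (b).

**Step 1: A log-concave component.** Let $G$ be the field in Lemma 5. Let $\chi$ be a fixed smooth function equal to one on $[0,3]$ and zero on $[4,\infty)$. Set
$$W(x)=\chi(\|x\|/\sqrt d)\,\Phi_j(G(x)).$$
On the event in Lemma 5(i), for $\|x\|\le4\sqrt d$, we have $|\Phi_j(G)|\le C\sigma\sqrt{d\log d}$ and $\|\nabla[\Phi_j(G)]\|\le C\sigma\sqrt{\rho\log d}$. By (5) and the product rule, everywhere on $\mathbb R^d$,
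$$\|\nabla^2W\|\le C\rho\log d\,\sup\|\nabla^2\Phi_j\|+C\sigma\rho\sqrt{(\log d)/d}\le C/C_2+o(1).$$
Choose $C_2$ so that this is below $\min\{1/20,(1-\kappa^{-1})/2\}$. By (15), also $\|\nabla W(0)\|=o(\sqrt d)$.

**Step 2: Removing higher derivatives.** Take a smooth partition of unity $\{\psi(\cdot-k)\}_{k\in\mathbb Z^d}$, where $\psi$ is compactly supported and equals one on a centred cube of volume $1-1/(nd)$. Let $\mathsf T_x$ be the second-order Taylor polynomial of $W$ at $x$. Define
$$\hat W(x)=\sum_k\psi(x/h-k)\,\mathsf T_{hk}(x).$$
Derivatives of $\hat W-W$ of order $i\le2$ are bounded by a constant, depending on $\psi$ and $d$, times $h^{3-i}\sup\|\nabla^3W\|_F$.

Let $[x]$ be the nearest point of $h\mathbb Z^d$, and let $B$ and $\gamma_B$ be as in Lemma 5. A sufficiently small deterministic $h$ ensures the following.

- With probability $1-o(1)$, both $\|\hat W-W\|_{C^2}$ and $\sup_{x\in B}|\hat W(x)-\Phi_j(G([x]))|$ are at most $1/(nd)$.
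- Outside a deterministic set of $\gamma_B$-measure at most $2/(nd)$, the function $\hat W$ equals $\mathsf T_{[x]}$ in a neighbourhood of $x$.
- $\hat W$ vanishes outside the ball of radius $5\sqrt d$.

Thus $V(x)=\|x\|^2/2-\hat W(x)$ belongs to $\mathcal V$ with probability $1-o(1)$.

**Step 3: The normaliser and the data.** By (A1), $P_V(B^c)\le e^{-cd}=o(1/n)$. Apply Lemma 5(ii) to $w=e^{\Phi_j}/z_j$ and to $w=w_j$, as permitted by property 3 and (15). With probability $1-o(1)$,
$$\log Z_V=\tfrac d2\log(2\pi)+\log z_j+o(1),\qquad\mathrm{TV}\big(P_V,R_{e^{\Phi_j}/z_j}\big)=o(1/n). \tag{16}$$

In case (a), take $Q_1=P_V$. In case (b), property 3 shows that the positive part of $(1-\epsilon)P_V-R_{w_j}$ has mass $o(1/n)$. There we take $Q_1$ proportional to $(R_{w_j}-(1-\epsilon)P_V)_+$. In both cases $(1-\epsilon)P_V+\epsilon Q_1$ is within $o(1/n)$ of $R_{w_j}$.

Form the instance with $V_0(x)=\|x\|^2/2$, $V_1=V$ and
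$$\theta_0=\log(Z_{V_0}/Z_V)=-\log z_j+o(1).$$
Its two modes have equal weight. Let the contaminant be the equal mixture of $\mathcal N(m_0,I)$ and $Q_1$ shifted by $m_1$. Up to total variation $o(1)$, the dataset is then drawn from the equal mixture of $\mathcal N(m_0,I)$ and $R_{w_j}$ shifted by $m_1$.

**Step 4: Indistinguishability.** With probability $1-o(1)$, every observation from the first mode is more than $5\sqrt d$ from $m_1$. Near those observations both potentials are fixed quadratics.

Now consider an observation $m_1+x$ from the second mode, with $x$ outside the exceptional set in Step 2. All derivatives there are determined by $x$ and the triple (5) at $[x]$.

Average over $G$. By Lemma 5(ii) and property 4, the entire input to the procedure has a law within $o(1)$ of one that does not depend on $j$. By property 2, the $M$ intervals $-\log z_j\pm(\ell+1/4)$ are disjoint. Their expected posterior masses therefore average at most $1/M+o(1)$.

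The preceding construction is valid on an event for $G$ of probability $1-o(1)$. Hence some $j$, and some realisation of $G$ in that event, give an instance on which $\mathbb E\,\Pi_n(|\theta-\theta_0|\le\ell)\le\delta$. ∎

**Corollary 1.** If $\Xi\ge2\log^2d$ and $\log n\le\Xi/(2\log d)$, then Theorem 2 applies with $\delta=1/4$. The upper bound is Theorem 1. For a single normalising constant, the upper bound is Proposition 1 with the same choice of $t$. For the lower bound, omit the first mode from the argument above and use (16). ∎

## C Auxiliary Theoretical Results

### C.1 Derivative Bounds

The polynomial estimate in the next proof is of the kind used by Liu and Li (2022).

**Lemma 4.** For $V\in\mathcal V$, $r>0$ and $k\ge2$,
$$\|\nabla^ks_{V,r}(y)\|_F^2\le d\,(k!)^2\Big(\frac{\kappa}{r(\kappa+r)}\Big)^{k+1}.$$

*Proof.* The measure $\nu_y$ satisfies (A1) with $a=\kappa r/(\kappa+r)$. Define the symmetric tensor
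$$\mathcal A_k(x)=\nabla_u^k\big(e^{u\cdot x}/\mathbb E_{\nu_y}e^{u\cdot x}\big)\big|_{u=0}.$$
It has mean zero for $k\ge1$. For a symmetric tensor $T$, we have $\partial_{x_l}\langle T,\mathcal A_k\rangle=k\langle T(l,\cdot),\mathcal A_{k-1}\rangle$. The Poincaré inequality and induction give
$$\mathbb E_{\nu_y}\langle T,\mathcal A_k\rangle^2\le a^k(k!)^2\|T\|_F^2 .$$
The measure $\nu_{y+ru}$ is the exponential tilt of $\nu_y$ by $u$. So the $k$th derivative of the $i$th component of $s_{V,r}$ equals $r^{-k-1}\mathbb E_{\nu_y}[x_i\mathcal A_k]$. Since $\operatorname{Var}x_i\le a$, Cauchy–Schwarz bounds its squared Frobenius norm by $(k!)^2(a/r^2)^{k+1}$. Summing over $i$ gives the result. ∎

### C.2 Sampling from a Random Field

Suppose $\rho=100\log(nd)\le\sqrt d$, and put $\omega=\rho/d$. Let $G_1,\dots,G_6$ be independent centred Gaussian fields on $\mathbb R^d$, with covariances $\exp(-\omega a_i\|x-x'\|^2/2)$. Define $\mathbf J(x)=(g,\xi,\Gamma)$ by
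$$G_i(x)=g_i,\qquad\nabla G_i(x)=\sqrt{\omega a_i}\,\xi_i,\qquad\nabla^2G_i(x)=\omega a_i(\Gamma_i-g_iI).$$
Differentiating the covariance shows that $g$, $\xi$ and $\Gamma$ are independent, with $g\sim\gamma_6$ and with $\xi,\Gamma$ as in Section 4.3. For $W=\Phi(G)$, the chain rule identifies $(W,\omega^{-1/2}\nabla W,\omega^{-1}\nabla^2W)$ with (5).

Let $B=\{\|x\|\le2\sqrt d\}$, and let $\gamma_B$ be $\gamma_d$ conditioned on $B$. Let $x\mapsto[x]$ be a fixed measurable map with $\|[x]-x\|\le1$. For a positive probability density $w$ with respect to $\gamma_6$, define
$$\mathcal Z_w=\int w(G([x]))\,\gamma_B(\mathrm dx),\qquad R_w(\mathrm dx)=w(G([x]))\,\gamma_B(\mathrm dx)/\mathcal Z_w .$$

**Lemma 5.**

(i) With probability $1-o(1)$, the quantities $\|g\|$, $\|\xi_i\|$ and $\|\Gamma_i\|$ are at most $C\sqrt{d\log d}$ throughout $\|x\|\le4\sqrt d$.

(ii) Suppose $\int w^2\mathrm d\gamma_6\le e^{o(d)}$. Then $|\mathcal Z_w-1|\le(nd)^{-10}$ with probability $1-o(1)$. Given $G$, draw $x_1,\dots,x_n$ independently from $R_w$. The unconditional law of $(x_i,\mathbf J([x_i]))_{i\le n}$ is within total variation $o(1)$ of $n$ independent copies of $(x,g,\xi,\Gamma)$, where $x\sim\gamma_B$, $g\sim w\gamma_6$, and the four components are independent.

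*Proof.* (i) Each quantity is the supremum of the absolute value of a centred Gaussian process, indexed by $x$ and a unit vector. The variances are at most two. Since $\omega\le1$, the canonical metrics are at most a constant times the Euclidean metric. Dudley's bound and the Borell–TIS inequality give the claim (Adler and Taylor, 2007, Chapters 1 and 2).

(ii) Regard $\mathbf J(x)$ as a standard Gaussian vector with $O(d^2)$ coordinates, after rescaling the diagonals of the $\Gamma_i$. On the event in (i), its norm is at most $d^2$.

Call $x$ and $x'$ *distant* if $\|[x]-[x']\|^2\ge d$. Under $\gamma_B\otimes\gamma_B$, this fails with probability at most $e^{-cd}$. For distant points, each entry of the cross-covariance of $\mathbf J([x])$ and $\mathbf J([x'])$ is at most $C\rho^2e^{-\rho/2}$ in absolute value.

For at most $\max(n,2)$ pairwise distant points, the joint covariance is therefore $I+E$, with $\|E\|\le Cnd^2\rho^2e^{-\rho/2}$. Wherever all the vectors have norm at most $d^2$,
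$$\frac{\text{joint density}}{\text{product of marginal densities}}\le\exp(Cnd^4\|E\|)\le1+(nd)^{-25}. \tag{17}$$

Let $\tilde{\mathcal Z}$ be $\mathcal Z_w$ with the indicator of $\|\mathbf J([x])\|\le d^2$ inserted in the integrand. The two agree on the event in (i). Cauchy–Schwarz gives $\mathbb E\tilde{\mathcal Z}\ge1-e^{-d}$. Using (17) for distant pairs, and Cauchy–Schwarz for the others,
$$\mathbb E\tilde{\mathcal Z}^2\le1+(nd)^{-25}+e^{-cd+o(d)} .$$
Thus $\mathbb E(\tilde{\mathcal Z}-1)^2=O((nd)^{-25})$, and Chebyshev's inequality proves the first assertion.

Let $\mathcal E$ be the event on which this assertion and (i) both hold. The probability that $\mathcal E$ occurs and some sampled pair is not distant is at most $4n^2e^{-cd}\int w^2\mathrm d\gamma_6=o(1)$. On $\mathcal E$ we have $\mathcal Z_w^{-n}=1+o(1)$. So the joint law of $(G,x_1,\dots,x_n)$, restricted to $\mathcal E$, is bounded by
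$$(1+o(1))\ \mathbb P(\mathrm dG)\prod_iw(G([x_i]))\,\gamma_B(\mathrm dx_i).$$
Integrate out $G$ and apply (17). The probability of any event concerning $(x_i,\mathbf J([x_i]))_{i\le n}$ is then at most its probability under the stated product law plus $o(1)$, uniformly over events. This is the required total variation bound. ∎
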